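\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Moreau--Yosida type regularization\\ without uniform convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Resolvents and \textsc{Yosida} approximations are a standard means of replacing a nonsmooth convex problem by a regular one. On a \textsc{Banach} space $X$, the known uniform estimates for them rest on a uniformly convex norm. We show that such a norm is not needed. To this end, we replace the $p$-duality map in the \textsc{Euler--Lagrange} equation of the $p$-\textsc{Moreau--Yosida} regularization by a map $F:X\to X^*$ which satisfies
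\[
\langle F(u)-F(v),u-v\rangle\geq \|u-v\|^p,\qquad \|F(u)\|_*\leq L\|u\|^{p-1},
\]
but need not be a derivative. The critical exponent for such maps turns out to be $3$. For $p<3$, they exist only on superreflexive spaces. For every $p>3$, we construct \textsc{H\"older} continuous examples on a nonreflexive space and on a reflexive space without any equivalent uniformly convex norm. On the latter, all maximal monotone operators have \textsc{H\"older} continuous resolvents and \textsc{Yosida} approximations, with estimates that no infimal convolution can provide, and every nonempty bounded closed convex set is an absolute \textsc{H\"older} retract. In particular, uniformly continuous retractions onto convex sets do not characterize superreflexivity. The case $p=3$ is left open.
\end{abstract}
\textbf{Keywords} \textsc{Moreau--Yosida} regularization $\cdot$ Uniformly monotone operator $\cdot$ Duality map $\cdot$ Superreflexivity $\cdot$ \textsc{H\"older} retract

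\section{Introduction}
\subsection{Preliminaries and notation}
Throughout, $(X,\|\cdot\|)$ is a nonzero real \textsc{Banach} space with closed unit ball $B_X$ and dual $(X^*,\|\cdot\|_*)$, and $p^*=p/(p-1)$ for $p>1$. An operator $A:X\rightrightarrows X^*$ is monotone if $\langle \xi-\zeta,u-v\rangle\geq0$ whenever $\xi\in A(u)$ and $\zeta\in A(v)$. It is maximal monotone if, in addition, it has no proper monotone extension. The basic example is the subdifferential $\partial f$ of a proper, lower semicontinuous, convex functional $f:X\to(-\infty,+\infty]$. The $p$-\textsc{Moreau--Yosida} regularization of $f$ with parameter $\varepsilon>0$ is
\begin{equation}\label{eq:MY}
f_\varepsilon(u)=\inf_{v\in X}\Big\{\frac{\varepsilon}{p}\Big\|\frac{u-v}{\varepsilon}\Big\|^p+f(v)\Big\},\qquad u\in X .
\end{equation}
In terms of the $p$-duality map $F_X^p=\partial(\frac1p\|\cdot\|^p)$, the minimizers in \eqref{eq:MY} are the solutions of
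\begin{equation}\label{eq:EL}
0\in F_X^p\Big(\frac{v-u}{\varepsilon}\Big)+\partial f(v),
\end{equation}
and the solution map $u\mapsto v$ is called the resolvent.

The space $X$ is superreflexive if and only if it has an equivalent uniformly convex norm, and this holds if and only if it has an equivalent uniformly smooth norm, see \textsc{Enflo} \cite{Enf}. A convex function $\psi$ is uniformly convex on $B_X$ if, for each $s>0$, the quantity $\psi(x+k)+\psi(x-k)-2\psi(x)$ is bounded away from zero for $x\pm k\in B_X$ and $\|k\|\geq s$. Besides the finite \textsc{Ramsey} theorem and linear programming duality, we use the following classical facts.
\begin{itemize}
\item[(F1)] (\textsc{James} \cite{Jam}) $X$ is not superreflexive if and only if, for every $n$, there are $x_1,\dots,x_n\in B_X$ and $\xi_1,\dots,\xi_n\in B_{X^*}$ with $\langle\xi_i,x_j\rangle=\frac12$ for $j\leq i$ and $\langle\xi_i,x_j\rangle=0$ for $j>i$.
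\item[(F2)] (\textsc{Borwein} et al.\ \cite{BGHV}) If there is a continuous uniformly convex function on $B_X$, then $X$ is superreflexive.
\item[(F3)] (\textsc{Browder}, see \cite[Chapter 32]{Zei}) Let $X$ be reflexive, let $A$ be maximal monotone, and let $B:X\to X^*$ be monotone, continuous, and bounded on bounded sets. If $\langle B(v),v-v_0\rangle/\|v\|\to\infty$ as $\|v\|\to\infty$ for some $v_0\in\dom(A)$, then $A+B$ is surjective.
\item[(F4)] (\textsc{Hartman \& Stampacchia} \cite{HS}) If $K\subset\mathbb R^n$ is nonempty, compact, and convex, and $B:K\to\mathbb R^n$ is continuous, then there is $z\in K$ with $\langle B(z),z'-z\rangle\geq0$ for all $z'\in K$.
\item[(F5)] Let $E$ be finite-dimensional. A monotone map from a subset of $E$ into a compact convex set $K\subset E^*$ extends to a monotone map $E\to K$, see \textsc{Debrunner \& Flor} \cite{DF}. A monotone map $E\to E^*$ is continuous almost everywhere and hence measurable, see \cite{AA}.
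\end{itemize}

\subsection{Literature review}
The approximation of maximal monotone operators by means of the duality map goes back to \textsc{Br\'ezis, Crandall \& Pazy} \cite{BCP}. Our starting point is the work of \textsc{Bacho} \cite{Bac}, who studies \eqref{eq:MY} on reflexive spaces and asks how far the quality of the regularization is determined by the duality map. There, the derivative of $f_\varepsilon$ is demicontinuous if the norm is strictly convex and smooth, and continuous if $X^*$ is uniformly convex.

Quantitative results have been obtained on superreflexive spaces. For metric projections, we refer to \textsc{Benyamini \& Lindenstrauss} \cite[Lemma 2.5, Theorem 2.8]{BL}. \textsc{Ba\v c\'ak \& Kohlenbach} \cite{BK} prove that resolvents on uniformly convex spaces are uniformly continuous on bounded sets, and \textsc{H\"older} continuous of order $1/p$ if the modulus of convexity has power type $p$. Resolvents of monotone operators are treated by \textsc{Huang, Peng \& Tang} \cite{HPT}. Norms of power type exist on all superreflexive spaces by \textsc{Pisier} \cite{Pis}. For the combination of prescribed power types of convexity and smoothness in one norm, see the recent work of \textsc{Fang} et al.\ \cite{FHBL}.

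The resolvent of an indicator function is a retraction onto a convex set, and the existence of regular retractions restricts the space. By theorems of \textsc{Lindenstrauss} \cite{Lin} and \textsc{Lindenstrauss \& Tzafriri} \cite{LT}, all closed convex subsets of $X$ are \textsc{Lipschitz} retracts if and only if $X$ is isomorphic to a \textsc{Hilbert} space; see also \cite[Theorem 6.1]{HM}. Bounded closed convex subsets of superreflexive spaces, and more generally super weakly compact convex sets, are uniformly continuous retracts of every metric space containing them, see \cite[Chapter 1]{BL} and the survey \cite{Sof}. On the other hand, \textsc{Kalton} \cite{Kal} found a subspace of $L^1$ whose unit ball fails this property.

These results and (F2) suggest that superreflexivity is exactly the range of the quantitative theory. We show that this is true for infimal convolutions (Lemma \ref{le:convex}), but false in general. Uniformly monotone maps of order $p$ that are bounded on bounded sets force superreflexivity for $p<3$, and do not even force reflexivity for $p>3$ (Theorem \ref{thm:main}). As a consequence, \textsc{H\"older} continuous resolvents and retractions exist on a space that is not superreflexive (Theorems \ref{thm:reg} and \ref{thm:retract}). We are not aware of an earlier example of such a map outside the superreflexive class, or of a non-superreflexive space all of whose bounded closed convex subsets are uniform retracts.

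Several ingredients come from earlier work. Up to an equivalent norm, our building blocks are the interpolation spaces of \textsc{Pisier \& Xu} \cite{PX}. The vector field behind \eqref{eq:identity} is the monotone operator that \textsc{Rockafellar} \cite{Roc} associates with the saddle function $(h,w)\mapsto wh^2$. Its use on an ordered set was suggested to us by an area argument of \textsc{Deroin} et al.\ \cite{DKNP} for symmetric random walks on the line, and the same function occurs in the area-convex regularizer of \textsc{Sherman} \cite{She}. Lemma \ref{le:smooth} is an operator analogue of the averaging method of \textsc{Asplund} \cite{Asp}, and our use of \textsc{Ramsey}'s theorem is in the spirit of \textsc{Brunel \& Sucheston} \cite{BS}.

\section{Main result}
We want to know whether uniformly continuous resolvents can exist when no equivalent norm is uniformly convex. A first attempt is to replace the power of the norm in \eqref{eq:MY} by an arbitrary convex kernel $g$ and to consider
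\[
P_{f,g}(u):=\operatorname{argmin}_{v\in X}\{g(u-v)+f(v)\}.
\]
The first lemma shows that this cannot succeed.

\begin{lem}\label{le:convex}
Let $g:X\to\mathbb R$ be convex and bounded on bounded sets, with $g(u)\to\infty$ as $\|u\|\to\infty$. Assume that for all $R,s>0$ there is $t>0$ such that $\|v_1-v_2\|<s$ whenever $f:X\to\mathbb R$ is continuous and convex, $v_i\in P_{f,g}(u_i)$, $\|u_i\|,\|v_i\|\leq R$ for $i=1,2$, and $\|u_1-u_2\|\leq t$. Then $X$ is superreflexive.
\end{lem}
\begin{proof}
For $m\in X$, consider the even convex function $G_m(y):=g(m+y)+g(m-y)-2g(m)$. Suppose that $G_m(h)>G_m(k)$. Since $h$ is the midpoint of $h\pm k/2$, we may assume, after changing the sign of $k$, that $y:=h+k/2$ satisfies $G_m(y)>G_m(k)$. For $\xi_\pm\in\partial g(m\pm y)$, this gives $\langle\xi_+-\xi_-,y-k\rangle>0$. We set
\[
f(v):=\max\{\langle\xi_+,v-m\rangle,\langle\xi_-,v-m\rangle\},\qquad v_\pm:=m\pm(y-k),\qquad u_\pm:=2m\pm2h .
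\]
Then $\xi_\pm\in\partial f(v_\pm)\cap\partial g(u_\pm-v_\pm)$, so that $v_\pm\in P_{f,g}(u_\pm)$. Moreover, $\|u_+-u_-\|=4\|h\|$ and $\|v_+-v_-\|=\|2h-k\|$.

Fix a unit vector $e$ and $T\geq2$ such that $g(x\pm\tau e)\geq g(x)+1$ for $x\in B_X$ and $\tau\geq T-1$. Let $s\in(0,1]$. By the assumption and the preceding construction, there is $t\in(0,s/4]$ with $G_m(te)\leq G_m(k)$ whenever $\|m\|\leq T+1$ and $s\leq\|k\|\leq1$. For such $k$ and $x\in B_X$, the function $\psi(x):=\int_{-T}^Tg(x+\tau e)\,d\tau$ satisfies
\begin{align*}
\psi(x+k)+\psi(x-k)-2\psi(x)&\geq\int_{-T}^TG_{x+\tau e}(te)\,d\tau\\
&=\sum_\pm\int_{T-t}^T\big(g(x\pm(\tau+t)e)-g(x\pm\tau e)\big)\,d\tau\geq\frac{2t^2}{T},
\end{align*}
where the last step uses convexity and the choice of $T$. The assertion follows from (F2).
\end{proof}

We therefore give up the minimization problem and keep the inclusion \eqref{eq:EL}. For $p\geq2$, we call $F:X\to X^*$ a \emph{monotone kernel of order $p$} if there are $L\geq1$ and $\gamma\in(0,1]$ such that, for all $u,v\in X$ and $\lambda\in\mathbb R$,
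\begin{itemize}
\item[(K1)] $F(\lambda u)=|\lambda|^{p-2}\lambda F(u)$,
\item[(K2)] $\langle F(u)-F(v),u-v\rangle\geq\|u-v\|^p$,
\item[(K3)] $\|F(u)-F(v)\|_*\leq L(\|u\|+\|v\|)^{p-1-\gamma}\|u-v\|^\gamma$.
\end{itemize}
In particular, $\|F(u)\|_*\leq L\|u\|^{p-1}$. A map which satisfies (K2) on its domain is called \emph{$p$-monotone}. The model of a monotone kernel is $2^{p-2}F_X^p$ on $X=L^p$. By (F2), a monotone kernel on a non-superreflexive space is never the derivative of a functional.

We construct kernels in finite dimensions with constants independent of the dimension. For $x\in\mathbb R^N$, we agree that $x(0):=0$ and $x(N+1):=x(N)$, and we define the variation and the truncated variation by
\[
\Var(x):=\sum_{i=1}^N|x(i)-x(i-1)|,\qquad \Var_t(x):=\min\{\Var(y):\|x-y\|_\infty\leq t\},\quad t>0 .
\]
For $r>1$, let $E_N^r$ be $\mathbb R^N$ with the norm given by
\[
\|x\|_{(r)}^r:=r(r-1)\int_0^\infty t^{r-2}\Var_t(x)\,dt .
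\]
The right-hand side is finite, even, convex, and homogeneous of degree $r$. Furthermore, $\Var_t(x)\geq(\|x\|_\infty-t)_+$, with equality for the step vectors $s_j:=\mathbf 1_{\{i\geq j\}}$. Hence this is indeed a norm, and
\begin{equation}\label{eq:steps}
\|x\|_\infty\leq\|x\|_{(r)},\qquad\|s_j\|_{(r)}=1\quad\text{for }j=1,\dots,N.
\end{equation}
Since $\Var_t(x)$ is nonincreasing in $t$, we also have, for each $\beta>1$,
\begin{equation}\label{eq:discrete}
\|x\|_{(r)}^r\asymp\sum_{j\in\mathbb Z}\beta^{j(r-1)}\Var_{\beta^j}(x),
\end{equation}
where $\asymp$ means comparability with constants depending only on $r$ and $\beta$. The next lemma is a form of the equivalence and duality theorems of real interpolation, cf.\ \cite{PX}. We include the proof in order to control the constants.

\begin{lem}\label{le:spaces}
For $r>1$, there is $C=C(r)$ such that the following holds for all $N,n\in\mathbb N$.
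\begin{itemize}
\item[$i)$] If $x=\sum_{|j|\leq n}h_j$ with $\|h_j\|_\infty\leq\lambda2^j$, then $\|x\|_{(r)}^r\leq C\lambda^{r-1}\sum_j2^{j(r-1)}\Var(h_j)$.
\item[$ii)$] If $\|x\|_\infty\leq2^{n-1}$, then $x=\sum_{|j|\leq n}h_j$ with $\|h_j\|_\infty\leq2^j$ and
\[
\sum_j2^{j(r-1)}\Var(h_j)\leq C\|x\|_{(r)}^r+2^{1-n(r-1)}\Var(x).
\]
\item[$iii)$] There is a linear bijection $T:(E_N^r)^*\to E_N^{r^*}$ with $\|T\|,\|T^{-1}\|\leq C$.
\end{itemize}
\end{lem}
\begin{proof}
Ad $i)$. The sum of those $h_j$ with $\lambda2^{j+1}\leq t$ has supremum norm at most $t$. Hence $\Var_t(x)\leq\sum_{\lambda2^{j+1}>t}\Var(h_j)$, and it remains to integrate.

Ad $ii)$. Let $y_j$ be a minimizer in the definition of $\Var_{2^{j-1}}(x)$, so that $y_n=0$. We take $h_{-n}:=x-y_{-n}$ and $h_j:=y_{j-1}-y_j$ for $-n<j\leq n$. Then $\|h_j\|_\infty\leq2^j$, $\Var(h_{-n})\leq2\Var(x)$, and $\Var(h_j)\leq2\Var_{2^{j-2}}(x)$ for $j>-n$. The estimate follows from \eqref{eq:discrete}.

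Ad $iii)$. We set $(T\xi)(i):=\sum_{k=N-i+1}^N\xi(k)$. Then $\Var(T\xi)=\|\xi\|_1$, and summation by parts gives $t\Var(h)=\max\{\langle\zeta,h\rangle:\|T\zeta\|_\infty\leq t\}$. By the minimax theorem,
\[
\max_{\|h\|_\infty\leq2^j}\{\langle\xi,h\rangle-t\Var(h)\}=2^j\min_{\|T\zeta\|_\infty\leq t}\|\xi-\zeta\|_1=2^j\Var_t(T\xi).
\]
Let $\Phi(x)$ be the infimum of $\sum_j2^{j(r-1)}\Var(h_j)$ over all finite decompositions $x=\sum_jh_j$ with $\|h_j\|_\infty\leq2^j$. By $i)$ and $ii)$, $\Phi\asymp\|\cdot\|_{(r)}^r$, so that its convex conjugate satisfies $\Phi^*(\xi)\asymp\|\xi\|_*^{r^*}$. On the other hand, \eqref{eq:discrete} with exponent $r^*$ and $\beta=2^{r-1}$ yields
\[
\Phi^*(\xi)=\sum_{j\in\mathbb Z}2^j\Var_{2^{j(r-1)}}(T\xi)\asymp\|T\xi\|_{(r^*)}^{r^*}.\qedhere
\]
\end{proof}

The source of monotonicity is the planar vector field $(h,w)\mapsto(2wh,-h^2)$. It is not a gradient, and it satisfies
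\begin{equation}\label{eq:identity}
(2wh-2w'h')(h-h')-(h^2-h'^2)(w-w')=(w+w')(h-h')^2 .
\end{equation}
We apply it in each coordinate and at each scale, with a weight $w$ that dominates the increments of $h$. The right-hand side then controls the variation of $(h-h')^3$, and this is where the exponent $3$ comes from. Products and functions of vectors are understood coordinatewise.

\begin{lem}\label{le:monotone}
Let $r>1$, $q\geq r$, and $q>2r^*$. There is $M=M(r,q)$ such that, for every $N$, some map $V:E_N^r\to(E_N^r)^*$ satisfies
\[
\|V(x)\|_*\leq M\|x\|_{(r)}^{r-1},\qquad
\langle V(x)-V(x'),x-x'\rangle\geq\frac{\|x-x'\|_{(r)}^q}{(\|x\|_{(r)}+\|x'\|_{(r)})^{q-r}}\quad\text{for all }x\neq x'.
\]
\end{lem}
\begin{proof}
We write $\|\cdot\|=\|\cdot\|_{(r)}$, and $C$ denotes constants depending only on $r$ and $q$. For $n\in\mathbb N$, let $D_n$ be the compact convex polytope of all families $z=(h_j,w_j)_{|j|\leq n}$ of vectors in $\mathbb R^N$ such that
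\[
|h_j(i)|\leq2^j,\qquad|h_j(i)-h_j(i-1)|+|h_j(i+1)-h_j(i)|\leq w_j(i)\leq2^{j+2}
\]
for $1\leq i\leq N$. Thus $\Var(h_j)\leq\|w_j\|_1$, and every $h_j$ with $\|h_j\|_\infty\leq2^j$ has an admissible weight with $\|w_j\|_1\leq2\Var(h_j)$. We define
\begin{gather*}
Sz:=\sum_jh_j,\qquad c(z):=\sum_j2^{j(r-1)}\|w_j\|_1,\\
B(z):=\Big(2^{j(r-3)}\big(2w_jh_j,\ 2\cdot4^j-h_j^2\big)\Big)_{|j|\leq n}.
\end{gather*}

First, we establish two estimates for $z,z'\in D_n$. Since $2h_jh_j'-h_j^2\leq h_j'^2\leq4^j$, we have
\begin{align}\label{eq:upper}
\langle B(z),z'-z\rangle&=\sum_j2^{j(r-3)}\sum_{i=1}^N\Big(w_j(2h_jh'_j-h_j^2-2\cdot4^j)+w_j'(2\cdot4^j-h_j^2)\Big)(i)\notag\\
&\leq2c(z')-c(z).
\end{align}
With $d_j:=h_j-h_j'$, the identity \eqref{eq:identity} gives
\[
\Gamma:=\langle B(z)-B(z'),z-z'\rangle=\sum_j2^{j(r-3)}\Gamma_j,\qquad\Gamma_j:=\sum_{i=1}^N\big(w_j(i)+w_j'(i)\big)d_j(i)^2 .
\]
From $|a^3-b^3|\leq\frac32(a^2+b^2)|a-b|$ and the definition of $D_n$, we obtain $\Var(d_j^3)\leq\frac32\Gamma_j$. For $a>0$, let $\theta_a(s):=\int_0^s\mathbf 1_{\{a<|\sigma|<2a\}}\,d\sigma$. Then
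\[
|\theta_a|\leq a,\qquad|\theta_a(s)-\theta_a(s')|\leq\min\Big\{|s-s'|,\frac{|s^3-s'^3|}{3a^2}\Big\},
\]
and $s=\sum_{l\geq0}\theta_{2^{j-l}}(s)$ for $|s|\leq2^{j+1}$. Therefore, $Sz-Sz'=\sum_{l\geq0}y_l$ with $y_l:=\sum_j\theta_{2^{j-l}}(d_j)$. Lemma \ref{le:spaces} $i)$ with $\lambda=2^{-l}$ yields
\begin{align}\label{eq:layers}
\|y_l\|^r&\leq C2^{-l(r-1)}\sum_j2^{j(r-1)}\min\{\Var(d_j),4^{l-j}\Gamma_j\}\notag\\
&\leq C2^{-l(r-1)}\min\{c(z)+c(z'),4^l\Gamma\}.
\end{align}
We bound the minimum by the geometric mean with weights $1-r/q$ and $r/q$. The condition $q>2r^*$ means that $2r/q<r-1$, so we can take $r$-th roots and sum over $l$. This gives
\begin{equation}\label{eq:lower}
\|Sz-Sz'\|^q\leq C\big(c(z)+c(z')\big)^{(q-r)/r}\,\Gamma .
\end{equation}

Second, we transfer $B$ to $E_N^r$. Let $x\neq0$. By Lemma \ref{le:spaces} $ii)$, for all sufficiently large $n$, every $x'$ with $\|x'\|\leq2\|x\|$ has the form $x'=Sz'$ with $z'\in D_n$ and $c(z')\leq C\|x\|^r$. By (F4), the fibre $\{z'\in D_n:Sz'=x\}$ contains a point $z=z_n(x)$ which minimizes the linear function $\langle B(z),\cdot\rangle$ on this fibre. Linear programming duality provides a multiplier $\xi=\xi_n(x)\in\mathbb R^N$ with
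\begin{equation}\label{eq:VI}
\langle\xi,Sz'-x\rangle\leq\langle B(z),z'-z\rangle\qquad\text{for all }z'\in D_n .
\end{equation}
Combining \eqref{eq:upper} and \eqref{eq:VI}, we find $\langle\xi,x'-x\rangle+c(z)\leq C\|x\|^r$ whenever $\|x'-x\|\leq\|x\|$. Hence
\begin{equation}\label{eq:bounds}
c(z_n(x))\leq C\|x\|^r,\qquad\|\xi_n(x)\|_*\leq C\|x\|^{r-1}.
\end{equation}
For $x=0$, we take $z_n(0)=0$ and $\xi_n(0)=0$. Then \eqref{eq:VI} and \eqref{eq:bounds} still hold, because $\langle B(0),z'\rangle=2c(z')\geq0$.

Finally, let $x\neq x'$, let $n$ be large, and put $z=z_n(x)$ and $z'=z_n(x')$. Adding the inequalities \eqref{eq:VI} for $x$ and $x'$, and using \eqref{eq:lower} and \eqref{eq:bounds}, we obtain
\[
\langle\xi_n(x)-\xi_n(x'),x-x'\rangle\geq\Gamma\geq\frac{\|x-x'\|^q}{C(\|x\|+\|x'\|)^{q-r}} .
\]
Therefore, $V(x):=C\lim_{n}\xi_n(x)$, with the limit taken along a fixed free ultrafilter, has the required properties.
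\end{proof}

The map $V$ need not be continuous. We now regularize it with the help of a monotone map on the dual space and then average over dilations. This costs an arbitrarily small amount in the exponent.

\begin{lem}\label{le:smooth}
Let $E$ be a finite-dimensional normed space, $2\leq r<p$, and $q\geq2$. Assume that $V_0:E\to E^*$ is $r$-monotone with $\|V_0(x)\|_*\leq M\|x\|^{r-1}$, and that $W_0:B_{E^*}\to E$ is $q$-monotone with $\|W_0(\xi)\|\leq M$. Then $E$ has a monotone kernel of order $p$ whose constants $L$ and $\gamma$ depend only on $M,p,q,r$.
\end{lem}
\begin{proof}
The constants $C\geq1$ below depend only on $M,p,q,r$. By (F5), we extend $W_0$ to a monotone map $E^*\to MB_E$, and we set $W_1(\xi):=\sum_{k\geq1}2^{-k}W_0(2^{-k}\xi)$. If $R\geq1$ and $\|\xi\|_*,\|\xi'\|_*\leq R$, then a term with $R\leq2^k\leq2R$ shows that $\langle\xi-\xi',W_1(\xi)-W_1(\xi')\rangle\geq(\|\xi-\xi'\|_*/(2R))^q$.

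We convolve $V_0$ and $W_1$ with smooth probability densities supported in the respective unit balls, and we subtract the values at the origin. This gives continuous maps $V$ and $W$ vanishing at $0$. The map $V$ is $r$-monotone with $\|V(y)\|_*\leq C(1+\|y\|)^{r-1}$, while $\|W(\xi)\|\leq2M$ and
\begin{equation}\label{eq:W}
\langle\xi-\xi',W(\xi)-W(\xi')\rangle\geq\Big(\frac{\|\xi-\xi'\|_*}{4R}\Big)^q\qquad\text{for }\|\xi\|_*,\|\xi'\|_*\leq R,\ R\geq1 .
\end{equation}
By (F3) and $r$-monotonicity, $V$ is a homeomorphism onto $E^*$. Its growth bound implies $\langle\xi,V^{-1}(\xi)\rangle/\|\xi\|_*\to\infty$ as $\|\xi\|_*\to\infty$. Applying (F3) on $E^*$, we find for each $x\in E$ a solution $\xi=:U(x)$ of
\[
x\in V^{-1}(\xi)+W(\xi)+\partial\|\cdot\|_*(\xi),
\]
which is unique by \eqref{eq:W}. The point $y:=V^{-1}(\xi)$ satisfies $\|x-y\|\leq2M+1$. Since $\partial\|\cdot\|_*(0)=B_E$, it follows that
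\begin{equation}\label{eq:U1}
U=0\ \text{ on }B_E,\qquad\|U(x)\|_*\leq C\|x\|^{r-1}\quad\text{for all }x\in E.
\end{equation}
For a second point $x'$ with corresponding $\xi'$ and $y'$, we have
\begin{equation}\label{eq:U2}
\langle\xi-\xi',x-x'\rangle\geq\|y-y'\|^r+\langle\xi-\xi',W(\xi)-W(\xi')\rangle .
\end{equation}
Thus $U$ is monotone, and the left-hand side is at least $1$ if $\|x-x'\|\geq4M+3$. Next, we fix $0<\gamma\leq1/(q-1)$ with $r\gamma<p-r$. Let $R\geq1$ and $\|x\|,\|x'\|\leq R$. By \eqref{eq:W}--\eqref{eq:U2}, the number $\delta:=\|\xi-\xi'\|_*/(4CR^{r-1})$ is at most $1$ and satisfies $\delta^{1/\gamma}\leq\delta^{q-1}\leq4CR^{r-1}\|x-x'\|$. Hence
\begin{equation}\label{eq:U3}
\|U(x)-U(x')\|_*\leq CR^{r-1}\big(R^{r-1}\|x-x'\|\big)^\gamma .
\end{equation}

Now, we define
\[
F_0(x):=\int_0^\infty s^{p-2}\,U(x/s)\,ds .
\]
By \eqref{eq:U1} and $p>r$, the integral converges, and $F_0$ is positively homogeneous of degree $p-1$. Moreover,
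\[
\langle F_0(x)-F_0(x'),x-x'\rangle\geq\int_0^{\|x-x'\|/(4M+3)}s^{p-1}\,ds=\frac{\|x-x'\|^p}{p(4M+3)^p}.
\]
If $\|x\|+\|x'\|=1$, then \eqref{eq:U1} and \eqref{eq:U3} with $R=1/s$ give
\[
\|F_0(x)-F_0(x')\|_*\leq C\|x-x'\|^\gamma\int_0^1s^{p-r-r\gamma-1}\,ds\leq C\|x-x'\|^\gamma .
\]
By homogeneity, $F(x):=p(4M+3)^p(F_0(x)-F_0(-x))$ satisfies (K1)--(K3).
\end{proof}

We come to the main theorem. Its second assertion requires neither continuity nor homogeneity.

\begin{thm}\label{thm:main}
Let $p\geq2$.
\begin{itemize}
\item[$i)$] If $p>3$, there is a separable reflexive \textsc{Banach} space which is not superreflexive and has a monotone kernel of order $p$. There is also a separable nonreflexive \textsc{Banach} space with such a kernel.
\item[$ii)$] If $p<3$ and there is a bounded $p$-monotone map $V:B_X\to X^*$, then $X$ is superreflexive.
\end{itemize}
\end{thm}
\begin{proof}
Ad $i)$. We fix $r\in(3,p)$. Then $r>2r^*$, and Lemma \ref{le:monotone} with $q=r$ provides an $r$-monotone map $V_0$ on $E_N^r$ with growth of order $r-1$. The same lemma with exponents $r^*$ and $q=3r$ provides a map $\widetilde V$ on $E_N^{r^*}$. With $T$ from Lemma \ref{le:spaces} $iii)$, a multiple $W_0$ of $T^*\circ\widetilde V\circ T$ is bounded and $3r$-monotone on the unit ball of $(E_N^r)^*$. All bounds are independent of $N$. By Lemma \ref{le:smooth}, the spaces $E_N^r$ have monotone kernels $F_N$ of order $p$ with common constants $L$ and $\gamma$. We define
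\[
X:=\Big(\bigoplus_{N\in\mathbb N}E_N^r\Big)_{\ell^p},\qquad F\big((u_N)_N\big):=\big(F_N(u_N)\big)_N .
\]
The space $X$ is separable and reflexive, and its dual is the $\ell^{p^*}$-sum of the duals. By \textsc{H\"older}'s inequality, $F$ maps $X$ into $X^*$ and satisfies (K3), while (K1) and (K2) are inherited coordinatewise. In view of \eqref{eq:steps}, the vectors $s_j\in E_N^r$ and the functionals $u\mapsto\frac12u_N(i)$ are as in (F1). Hence $X$ is not superreflexive.

For the second example, we embed $E_N^r$ into $E_{N+1}^r$ by repeating the last coordinate. This preserves $\Var_t$ and is therefore isometric. The union $Y_0$ consists of the eventually constant sequences, and we let $Y$ be its completion. For $x,y\in Y_0$, we set $\langle F(x),y\rangle:=\lim_N\langle F_N(x),y\rangle$ along a fixed free ultrafilter. The map $F:Y_0\to Y^*$ satisfies (K1)--(K3) and extends to $Y$ by continuity. The coordinate functionals $e_i^*$ have norm one and converge weakly$^*$ to a functional $e_\infty^*$. A weak cluster point $s$ of $(s_j)$ would satisfy both $\langle e_i^*,s\rangle=0$ for all $i$ and $\langle e^*_\infty,s\rangle=1$, which is impossible. Thus $Y$ is not reflexive.

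Ad $ii)$. Assume that $X$ is not superreflexive and that $\|V(u)\|_*\leq M$ on $B_X$. We show that $p\geq3$.

First, we construct a probability measure on the line which is almost stationary under a symmetric family of increasing maps. Let $k,m\geq1$ be integers and $\Lambda:=2k+4$. For $l\geq0$, let $\mu_l$ assign the mass $2^{-l}$ to each point of $2^{-l}\mathbb Z\cap[0,\Lambda)$, and let
\[
\mu:=\frac1{m\Lambda}\sum_{l=1}^m\mu_l .
\]
Each cell $[i,i+1)$, $i=0,\dots,\Lambda-1$, has $\mu$-measure $1/\Lambda$. For $a=0,\dots,2k$, let $\tau_a$ be the increasing bijection of $\mathbb R$ which is the identity outside $[a,a+4]$ and maps
\[
[a,a+2]\to[a,a+1],\qquad[a+2,a+3]\to[a+1,a+2],\qquad[a+3,a+4]\to[a+2,a+4]
\]
affinely. It is a copy of a standard generator of \textsc{Thompson}'s group. For $l\geq1$, the image measure $\tau_a\mu_l$ equals $2\mu_{l+1}$ on $[a,a+1)$, $\mu_l$ on $[a+1,a+2)$, and $\frac12\mu_{l-1}$ on $[a+2,a+4)$. We sum over $l$ and shift the index. Up to an error of total variation at most $6/(m\Lambda)\leq1/m$, the measure $\tau_a\mu$ then has the densities $2,1,\frac12,\frac12$ with respect to $\mu$ on the four cells of $[a,a+4)$, and density $1$ elsewhere. The same holds for $\tau_a^{-1}\mu$ with the densities $\frac12,\frac12,1,2$. Therefore, up to an error of at most $2/m$, the signed measure
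\[
\sigma_a:=2\mu-\tau_a\mu-\tau_a^{-1}\mu
\]
has the densities $-\frac12,\frac12,\frac12,-\frac12$ on these cells and vanishes elsewhere. Let $\nu_a:=(k-|a-k|)_+$ for $a\in\mathbb Z$. Then $\sum_a\nu_a=k^2$, and the absolute values of the second differences of $\nu$ add up to $4$. As $\nu_i-\nu_{i-1}-\nu_{i-2}+\nu_{i-3}$ is the sum of two consecutive second differences, we obtain
\begin{equation}\label{eq:TV}
\Big\|\sum_a\nu_a\sigma_a\Big\|_{TV}\leq\frac1{2\Lambda}\sum_i|\nu_i-\nu_{i-1}-\nu_{i-2}+\nu_{i-3}|+\frac{2k^2}m\leq\frac4\Lambda+\frac{2k^2}m .
\end{equation}

Second, we place this configuration in $X$. Let $\Omega$ be the support of $\mu$, and let $\Omega'$ be the finite set $\Omega\cup\bigcup_a(\tau_a(\Omega)\cup\tau_a^{-1}(\Omega))$. We take $x_j,\xi_i$ from (F1) with a large $n$. For a strictly increasing map $\phi$ into $\{1,\dots,n\}$ whose domain contains $\Omega$, we put
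\[
u_\phi:=\sum_{s\in\Omega}\mu(\{s\})\,x_{\phi(s)}\in B_X .
\]
For $b\in\Omega'$, a strictly increasing map $\phi$ on $\Omega\cup\{b\}$ is determined by its range. Let $\delta>0$, and colour this range by the value of $\langle V(u_\phi),x_{\phi(b)}\rangle\in[-M,M]$, rounded to accuracy $\delta$. We apply \textsc{Ramsey}'s theorem once for each $b$. If $n$ is large enough, we obtain a set $H\subset\{1,\dots,n\}$ with $|H|=|\Omega'|$ and a function $\psi:\Omega'\to[-M,M]$ such that
\begin{equation}\label{eq:Ramsey}
|\langle V(u_\phi),x_{\phi(b)}\rangle-\psi(b)|\leq\delta
\end{equation}
for all $b\in\Omega'$ and all strictly increasing $\phi:\Omega\cup\{b\}\to H$.

Let $\iota:\Omega'\to H$ be the increasing bijection, $u:=u_\iota$, and $u_a:=u_{\iota\circ\tau_a}$. For $s\in\Omega$, we use \eqref{eq:Ramsey} with $\phi=\iota$ and $b\in\{s,\tau_a(s)\}$, and with $\phi=\iota\circ\tau_a$ and $b\in\{s,\tau_a^{-1}(s)\}$. Integrating over $s$ with respect to $\mu$ gives
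\[
\langle V(u)-V(u_a),u-u_a\rangle\leq\int\psi\,d\sigma_a+4\delta .
\]
On the other hand, for $i:=\max\iota(\Omega'\cap[0,a+1))$, we have
\[
\|u_a-u\|\geq\langle\xi_i,u_a-u\rangle=\tfrac12\big(\mu([0,a+2))-\mu([0,a+1))\big)=\frac1{2\Lambda}.
\]
Multiplying by $\nu_a$, summing, and using $p$-monotonicity and \eqref{eq:TV}, we arrive at
\[
\frac{k^2}{(2\Lambda)^p}\leq M\Big(\frac4\Lambda+\frac{2k^2}m\Big)+4\delta k^2 .
\]
Letting $\delta\to0$ and $m\to\infty$ yields $k^2\leq2^{p+2}M(2k+4)^{p-1}$. Since $k$ is arbitrary, $p\geq3$.
\end{proof}

We return to the regularization problem. The next theorem shows that a monotone kernel can take the place of the duality map in \eqref{eq:EL}. The arguments are the classical ones from \cite{BCP}, see also \cite{Bac}, and they do not use that the kernel is a derivative. Assertion $iii)$ says that the new resolvent still solves \eqref{eq:MY} up to a fixed change of the parameter.

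\begin{thm}\label{thm:reg}
Let $X$ be a reflexive \textsc{Banach} space with a monotone kernel $F$ of order $p$, and let $A:X\rightrightarrows X^*$ be maximal monotone. For all $\varepsilon>0$ and $u\in X$, the inclusion
\begin{equation}\label{eq:resolvent}
0\in F\Big(\frac{v-u}\varepsilon\Big)+A(v)
\end{equation}
has a unique solution $v=:J_\varepsilon(u)$. With $A_\varepsilon(u):=F((u-J_\varepsilon(u))/\varepsilon)$, the following holds.
\begin{itemize}
\item[$i)$] For all $u,u'\in X$,
\[
\|J_\varepsilon(u)-J_\varepsilon(u')\|\leq(2^pL+1)\big(\|u-u'\|+\|u-J_\varepsilon(u)\|^{1/p^*}\|u-u'\|^{1/p}\big).
\]
The map $A_\varepsilon$ is monotone, and it is \textsc{H\"older} continuous of order $\gamma/p$ on bounded sets.
\item[$ii)$] As $\varepsilon\to0$, $J_\varepsilon(u)\to u$ for every $u\in\overline{\dom(A)}$. For $u\in\dom(A)$, $A_\varepsilon(u)$ converges in norm to an element of $A(u)$.
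\item[$iii)$] If $A=\partial f$ for a proper, lower semicontinuous, convex $f$, then, with $\kappa:=L^{-p^*}$,
\[
f_\varepsilon(u)\leq\frac\varepsilon p\Big\|\frac{u-J_\varepsilon(u)}\varepsilon\Big\|^p+f(J_\varepsilon(u))\leq f_{\kappa\varepsilon}(u)\qquad\text{for all }u\in X.
\]
\end{itemize}
\end{thm}
\begin{proof}
Existence follows from (F3), and uniqueness from (K2). By (K1), $A_\varepsilon(u)\in A(J_\varepsilon(u))$.

Ad $i)$. Let $z:=u-J_\varepsilon(u)$, $z':=u'-J_\varepsilon(u')$, and $d:=\|z-z'\|$. The monotonicity of $A$ and (K1) give
\[
d^p\leq\langle F(z)-F(z'),z-z'\rangle\leq\langle F(z)-F(z'),u-u'\rangle\leq2^pL\max\{\|z\|,d\}^{p-1}\|u-u'\|.
\]
Hence $A_\varepsilon$ is monotone, and
\begin{equation}\label{eq:d}
d\leq2^pL\big(\|u-u'\|+\|z\|^{1/p^*}\|u-u'\|^{1/p}\big).
\end{equation}
This implies the estimate for $J_\varepsilon$. It also shows that $u\mapsto z$ is bounded on bounded sets, so that the continuity assertion for $A_\varepsilon$ follows from (K3).

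Ad $ii)$. Let $u\in\dom(A)$ and $y_\varepsilon:=(u-J_\varepsilon(u))/\varepsilon$. By monotonicity,
\begin{equation}\label{eq:section}
\|y_\varepsilon\|^p\leq\langle F(y_\varepsilon),y_\varepsilon\rangle\leq\langle\zeta,y_\varepsilon\rangle\qquad\text{for all }\zeta\in A(u).
\end{equation}
Thus $(y_\varepsilon)$ is bounded and $J_\varepsilon(u)\to u$. By \eqref{eq:d}, the latter extends to $\overline{\dom(A)}$. Every sequence $\varepsilon\to0$ has a subsequence along which $F(y_\varepsilon)\rightharpoonup\xi$, and $\xi\in A(u)$ by maximality. By (F3), $\xi=F(y)$ for some $y$. Then \eqref{eq:section} with $\zeta=\xi$ gives
\[
\|y_\varepsilon-y\|^p\leq\langle F(y_\varepsilon)-\xi,y_\varepsilon-y\rangle\leq\langle\xi-F(y_\varepsilon),y\rangle\to0 .
\]
Hence $F(y_\varepsilon)\to F(y)$ in norm along the subsequence, and $\langle\zeta-F(y),y\rangle\geq0$ for all $\zeta\in A(u)$. By (K2), at most one $y$ with $F(y)\in A(u)$ has this property. Therefore, the whole family converges.

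Ad $iii)$. The first inequality holds by definition. Since $F(y_\varepsilon)\in\partial f(J_\varepsilon(u))$, \textsc{Young}'s inequality yields, for all $v\in X$,
\begin{align*}
f(v)-f(J_\varepsilon(u))\geq\langle F(y_\varepsilon),\varepsilon y_\varepsilon+v-u\rangle
&\geq\varepsilon\|y_\varepsilon\|^p-L\|y_\varepsilon\|^{p-1}\|u-v\|\\
&\geq\frac\varepsilon p\|y_\varepsilon\|^p-\frac{\|u-v\|^p}{p(\kappa\varepsilon)^{p-1}} .
\end{align*}
Rearranging and taking the infimum over $v$ gives the second inequality.
\end{proof}

On the reflexive space from Theorem \ref{thm:main} $i)$, Lemma \ref{le:convex} rules out an estimate as in $i)$ for the \textsc{Moreau--Yosida} resolvents of every equivalent norm. The resolvents defined by \eqref{eq:resolvent} nevertheless have the exponent $1/p$ that is obtained in \cite{BK} from a uniformly convex norm of power type $p$. Our last theorem draws the consequence for retractions.

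\begin{thm}\label{thm:retract}
For every $p>3$, there are a separable reflexive \textsc{Banach} space $X$ which is not superreflexive and a constant $C$ such that every nonempty closed convex set $K\subset X$ has the following properties.
\begin{itemize}
\item[$i)$] There is a retraction $R:X\to K$ with
\[
\|R(u)-R(u')\|\leq C\big(\|u-u'\|+\dist(u,K)^{1/p^*}\|u-u'\|^{1/p}\big)\qquad\text{for all }u,u'\in X.
\]
\item[$ii)$] If $K$ is bounded and $(Z,d)$ is a metric space containing $K$ isometrically, then there is a retraction $R:Z\to K$ with
\[
\|R(z)-R(z')\|\leq C(\operatorname{diam}K)^{1/p^*}d(z,z')^{1/p}\qquad\text{for all }z,z'\in Z.
\]
\end{itemize}
\end{thm}
\begin{proof}
Let $X$ be the reflexive space from Theorem \ref{thm:main} $i)$ and $F$ its kernel.

Ad $i)$. Let $f=0$ on $K$ and $f=+\infty$ elsewhere, and take $R:=J_1$ for $A=\partial f$. Then $R$ maps into $K$, and Theorem \ref{thm:reg} $iii)$ gives $\|u-R(u)\|\leq L\dist(u,K)$. Thus $R$ is a retraction, and the estimate follows from Theorem \ref{thm:reg} $i)$.

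Ad $ii)$. We may assume that $0\in K$ and $D:=\operatorname{diam}K>0$. We put $\lambda:=1/(LD^{p-1})$, so that $\lambda F(K)\subset B_{X^*}$. For $z\in Z$, let $\varphi_z$ be the lower semicontinuous convex envelope of the function equal to $d(z,\cdot)$ on $K$ and to $+\infty$ on $X\setminus K$. Its effective domain is $K$, and $|\varphi_z-\varphi_{z'}|\leq d(z,z')$ on $K$. By Theorem \ref{thm:reg} with $u=0$ and $\varepsilon^{1-p}=\lambda$, there is a unique $v=:R(z)\in K$ with $-\lambda F(v)\in\partial\varphi_z(v)$. If $z\in K$, then $\varphi_z=\|\cdot-z\|$ on $K$, so that $\partial\varphi_z(z)\supset B_{X^*}$ and $R(z)=z$. For $v=R(z)$ and $v'=R(z')$, the two subgradient inequalities give
\[
\lambda\|v-v'\|^p\leq\lambda\langle F(v)-F(v'),v-v'\rangle\leq\varphi_z(v')-\varphi_z(v)+\varphi_{z'}(v)-\varphi_{z'}(v')\leq2d(z,z').\qedhere
\]
\end{proof}

We conclude with a remark on why uniform monotonicity is weaker than uniform convexity. For finitely many points $u_a\in X$ and weights $c_{ab}=c_{ba}\geq0$, summing (K2) gives
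\[
\frac12\sum_{a,b}c_{ab}\|u_a-u_b\|^p\leq L\sum_a\|u_a\|^{p-1}\Big\|\sum_bc_{ab}(u_a-u_b)\Big\| .
\]
The symmetry of the weights is essential here. A monotone kernel controls reversible configurations, whereas a uniformly convex function also controls martingales, which are the objects that detect superreflexivity \cite{Pis}. Theorem \ref{thm:main} shows that below the order $3$, a monotone kernel still forces a uniformly convex renorming, and that above this order it does not. We have not been able to decide the case $p=3$. For $r=3$ and points in the unit ball, \eqref{eq:layers} gives $\|x-x'\|\leq C\Gamma^{1/3}\log(2+1/\Gamma)$, so the construction in Lemma \ref{le:monotone} misses this case by a logarithmic factor.

\end{document}
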